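# The KL Penalty Governs the Generalization of RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning from Human Feedback (RLHF) trains a language model on finitely many prompts while penalizing its KL divergence from a reference model. We prove that this divergence controls generalization to new prompts. Suppose that the next-token odds of the model class have VC dimension $d$. For every bounded reward and every reference model, the generalization error on $n$ prompts is $\tilde O(\sqrt{d\cdot\mathrm{KL}/n}+d/n)$, simultaneously for all policies in the class. The bound does not depend, even logarithmically, on the response length, the vocabulary size or the size of the logits. We deduce that the minimax suboptimality gap for penalty weight $\lambda\le1$ is $\tilde\Theta(\min\{1,d/(\lambda n)\})$, with **no realizability and no coverage assumption**. We also show that the usual training objective certifies the test reward of every iterate of every optimizer.

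## 1 Introduction

RLHF and its variants fit a policy to the rewards on a fixed set of prompts, and the policy is then used on prompts it has never seen. A theory of this procedure should say how many prompts are needed and which feature of training prevents overfitting.

Li et al. (2026) posed this question end to end, for the policy that optimizes the KL-regularized objective. They obtained a suboptimality gap of order $n^{-1/2}$ under three conditions. The reward is linear, the policy is a one-step softmax in the same features, and the training features nearly span all other features.

Each of these conditions is restrictive. Verifiers and reward models are nonlinear, the optimal policy need not lie in the model class, and responses are generated token by token. The last point is a real obstacle. With outcome supervision, a next-token class of VC dimension $d$ can require order $dH$ examples for responses of length $H$ (Joshi et al., 2025).

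We show that the KL penalty removes this obstacle: the response length is replaced by the divergence from the reference model. Our only structural assumption is that the next-token class has finite dimension. The results are as follows.

- **The Generalization Error.** All policies in the class have generalization error $\tilde O(\sqrt{d\cdot\mathrm{KL}/n}+d/n)$ (Theorem 1). Here KL is the divergence between response distributions that RLHF penalizes.
- **The Minimax Suboptimality Gap.** For arbitrary rewards, a learner attains gap $O(d\log^2 n/(\lambda n))$ (Theorem 2). Both rates are optimal up to logarithmic factors in $n$, already for log-linear models (Theorem 3).
- **Guarantees under Gradient-Based Algorithms.** For any optimizer and stopping time, the gain in test reward is at least the gain in the training objective, up to an error of order $d/(\lambda n)$ times one logarithm (Theorem 4).

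Sections 2 and 3 cover earlier work and the setting. Sections 4 to 6 present the three results in turn. All proofs are in the appendix.

## 2 Related Work

**Theoretical Foundations of RLHF.** Zhu et al. (2023) analyze RLHF through the estimation of a well-specified reward. Under reward realizability, KL regularization gives fast rates (Zhao et al., 2024, 2025). The closest work to ours is Li et al. (2026), whose observation model we keep. Their bound has no explicit dimension, although its inverse-eigenvalue constant grows at least linearly with the rank of the feature covariance.

Tang et al. (2026) and Zhu et al. (2026) prove PAC-Bayes bounds, in which complexity is measured on the parameters. The divergence in our bounds is measured on the responses. Huang et al. (2026) study the complementary question of optimization cost.

**Autoregressive Generation and Generalization.** Kearns et al. (1999) proved uniform convergence of policy values with a sample size of order horizon times VC dimension. For outcome supervision of autoregressive models, a linear dependence on length is necessary in the worst case. This holds for deterministic generators (Joshi et al., 2025; Hanneke et al., 2026) and for stochastic ones (Doron-Arad et al., 2026). These results do not use a reference model. With a uniform reference on binary tokens, the divergence is at most $H$, and Theorem 1 recovers the order $dH$ up to logarithms.

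**Techniques.** We borrow several ideas.

- Improving an approximation until no simple test refutes it is the method behind regularity lemmas (Trevisan et al., 2009). Alvarez-Melis et al. (2022) use it for language models.
- Our potential is a two-part code length (Barron and Cover, 1991), and the process we bound is an offset Rademacher process (Liang et al., 2015).
- Our tests build on the performance difference identity (Kakade and Langford, 2002).
- Our learner adapts $Q$-aggregation (Lecué and Rigollet, 2014) and the symmetric treatment of the test point in Haussler et al. (1994).

The new ingredients are a family of tests whose entropy is free of the response length, and a compression whose cost is linear in the KL divergence.

## 3 Formal Setting

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We write $a\wedge b=\min\{a,b\}$ and
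$$\Lambda=\log(en).$$
The symbols $\tilde O$ and $\tilde\Theta$ hide only powers of $\Lambda$.

### 3.1 Preliminaries

Prompts are drawn i.i.d. from an unknown distribution on a countable set $\mathcal X$. A response is an element $y=(a_1,\dots,a_H)$ of $\mathcal Y=\mathcal A^H$, where the vocabulary $\mathcal A$ is finite. A policy assigns a next-token law $\pi(\cdot\mid s)$ to each state $s=(x,a_1,\dots,a_h)$ with $0\le h<H$. We write $\pi_x$ for the resulting law of the response. Conversely, any family of response laws defines a policy.

The reward $r:\mathcal X\times\mathcal Y\to[0,1]$ and the reference policy $\pi_{\rm ref}$ are arbitrary. Put $K_\pi(x)=\mathrm{KL}(\pi_x\|\pi_{{\rm ref},x})$ and
$$R(\pi)=\mathbb E_x\mathbb E_{y\sim\pi_x}r(x,y),\qquad K(\pi)=\mathbb E_xK_\pi(x),\qquad J(\pi)=R(\pi)-\lambda K(\pi).$$
The *gain* of a policy is $G(\pi)=R(\pi)-R(\pi_{\rm ref})$. A subscript $S$ replaces $\mathbb E_x$ by the average over a sample $S$.

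As in Li et al. (2026), a learner may evaluate $r(x,\cdot)$ on its training prompts. It cannot evaluate the reward on a new prompt.

**Definition 1 (Odds dimension).** The odds dimension of a policy class $\Pi$ is the VC dimension of the family of sets
$$O_\pi=\{(s,a,b,z):\ z>0,\ \ \pi(a\mid s)>z\,\pi(b\mid s)\},\qquad\pi\in\Pi .$$

**Assumption 1.** The odds dimension of $\Pi$ is at most $d$, where $d\ge1$.

For positive probabilities, this is the pseudo-dimension of the differences of next-token logits. Three examples show its scope.

- The log-linear class $\pi_\theta(a\mid s)\propto\pi_{\rm ref}(a\mid s)e^{\langle\theta,\phi(s,a)\rangle}$, $\theta\in\mathbb R^d$, satisfies the assumption with no bound on $\theta$ or $\phi$. The model of Li et al. (2026) is the case $H=1$.
- Logits computed by a ReLU network with $W$ weights and $L$ layers give $d=O(WL\log W)$ (Bartlett et al., 2019).
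- For deterministic binary next-token predictors, the odds dimension is the usual VC dimension.

Tokens whose conditional law is shared by all policies do not increase $d$. The setting therefore includes interaction with stochastic tools and environments.

## 4 Generalization Error

Our main result bounds the difference between the test gain and the training gain.

**Theorem 1.** *Under Assumption 1, let $S$ consist of $n$ prompts, let $\rho\in(0,1)$, and put $\Delta=(d\Lambda^2+\log(1/\rho))/n$. With probability at least $1-\rho$, every $\pi\in\Pi$ satisfies*
$$|G(\pi)-G_S(\pi)|\ \lesssim\ \sqrt{\big(K(\pi)+K_S(\pi)\big)\Delta}\ +\ \Delta .$$

By Hoeffding's inequality, the same bound holds for $|R(\pi)-R_S(\pi)|$ after adding $\sqrt{\log(2/\rho)/n}$. Only *average* divergences appear, so likelihood ratios may be unbounded. Neither divergence involves the reward.

The theorem cannot be proved by covering the response distributions. Let the reference emit $H$ fair bits, and let policy $j$ force the $j$-th bit to be one. This class has $d=1$ and divergence $\log2$. Yet it contains $H$ policies at mutual total variation distance $1/2$.

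The proof therefore approximates only what the reward can detect. Given an approximation $Q$ of a policy $\pi$, we bet on $\pi$ against $Q$, token by token. Each stake is capped by the effect of that token on the expected reward under $Q$. These effects are martingale increments of total variance at most $1/4$, so the family of bets has entropy independent of $H$ and $|\mathcal A|$.

If the rewards of $\pi$ and $Q$ differ, the bet is profitable. This yields a cheaply described update that lowers $\mathrm{KL}(\pi\|Q)$. The total cost of all updates is then bounded in terms of the initial divergence.

**Remark 1.** Neither $K$ nor $K_S$ can be deleted from Theorem 1. Nor can $d$ be replaced by bounds on the norms of the features and parameters. Appendix B gives the examples.

## 5 Minimax Suboptimality Gap

**Definition 2 (Suboptimality gap).** For a learned policy $\hat\pi$, not necessarily in $\Pi$,
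$$\mathrm{Subopt}(\hat\pi)=\sup_{\pi\in\Pi}J(\pi)-J(\hat\pi).$$

When $\Pi$ contains the optimal Boltzmann policy, this is the gap studied by Li et al. (2026).

### 5.1 A Fast Rate without Realizability

The learner receives prompts $x_1,\dots,x_{2n-1}$ and uses rewards only on $S=(x_1,\dots,x_n)$. To answer a new prompt $x$, it sets $x_{2n}=x$ and $S'=(x_{n+1},\dots,x_{2n})$. Let $Z$ be the multiset of all $2n$ prompts. There are three steps.

1. **Discretize.** Consider the policies in $\Pi\cup\{\pi_{\rm ref}\}$ with $K_Z<\infty$. Choose a finite subset $\Pi_Z$, depending only on $Z$, that approximates each of them within $1/n$ at every prompt of $Z$, both in total variation and in $K_\pi$. Such a subset exists because $\mathcal Y$ is finite.

2. **Aggregate.** For a probability vector $w$ on $\Pi_Z$, let $P^w_x=\sum_\pi w_\pi\pi_x$. Choose a maximizer $\hat w$ of
$$\hat F(w)=R_S(P^w)-\frac\lambda2K_Z(P^w)-\frac\lambda2\sum_\pi w_\pi K_Z(\pi),$$
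breaking ties without regard to the order of $S'$.

3. **Project.** Answer with the law proportional to $\pi_{{\rm ref},x}\,e^{\varphi/\lambda}$, where $\varphi\in[0,1]^{\mathcal Y}$ maximizes
$$\mathbb E_{P^{\hat w}_x}\varphi-\lambda\log\mathbb E_{\pi_{{\rm ref},x}}e^{\varphi/\lambda}.$$

**Theorem 2.** *Under Assumption 1, for every $\lambda\in(0,1]$, this learner satisfies*
$$\mathbb E\,\mathrm{Subopt}(\hat\pi)\ \lesssim\ \frac{d\Lambda^2}{\lambda n}.$$
*Consequently, for each $k\ge1$, a suitable choice of $\lambda$ gives*
$$\sup_{\pi\in\Pi:\,K(\pi)\le k}R(\pi)-\mathbb E R(\hat\pi)\ \lesssim\ \Lambda\sqrt{dk/n}.$$

The fast rate arises because the lemma behind Theorem 1 holds for *every* reference. We apply it with the best mixture as the reference. The curvature of the KL penalty then absorbs the resulting divergence term.

### 5.2 Matching Lower Bounds

**Theorem 3.** *Let $d\ge2$ and $n\ge1$. Each statement below holds for some prompt distribution and some log-linear class of dimension at most $d$, with binary tokens and a uniform reference. The learner may know the prompt distribution and may output any policy.*

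*(i) For each integer $k\ge1$, there is an instance in which all policies have $K_\pi\le k$, and every learner with $n$ training prompts has, for some reward,*
$$\sup_{\pi\in\Pi}R(\pi)-\mathbb ER(\hat\pi)\ \ge\ c\min\{1,\sqrt{dk/n}\}.$$

*(ii) For each $\lambda\in(0,1]$, there is an instance in which every such learner has, for some reward,*
$$\mathbb E\,\mathrm{Subopt}(\hat\pi)\ \ge\ c\min\{1,d/(\lambda n)\}.$$

Applying (i) to an approximate maximizer of $R_S$ shows that Theorem 1 is sharp up to a factor $\Lambda$. Up to logarithms, accuracy $\varepsilon$ thus requires $dk/\varepsilon^2$ prompts under a KL budget $k$. For the regularized objective it requires $d/(\lambda\varepsilon)$ prompts.

## 6 Guarantees under Gradient-Based Algorithms

Gradient ascent and its stochastic variants control the divergence only on the training prompts. This is enough for a one-sided guarantee, at a logarithmic price.

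**Theorem 4.** *Under Assumption 1, let $\lambda\in(0,1]$ and $\rho\in(0,1)$. With probability at least $1-\rho$, every $\pi\in\Pi$ satisfies*
$$R(\pi)-R(\pi_{\rm ref})\ \ge\ J_S(\pi)-J_S(\pi_{\rm ref})-C\,\frac{d\log(2nH|\mathcal A|)+\log(1/\rho)}{\lambda n}.$$

Progress on the RLHF training objective is therefore a lower confidence bound on progress in test reward. The statement is uniform over $\Pi$, so it covers every iterate, every step size and any number of passes over the data.

**Corollary 1.** *If an algorithm outputs $\hat\pi\in\Pi$ with $J_S(\hat\pi)\ge\sup_\Pi J_S-\varepsilon_{\rm opt}$, then*
$$\mathbb ER(\hat\pi)\ \ge\ \sup_{\pi\in\Pi}J(\pi)-\mathbb E\varepsilon_{\rm opt}-C\,\frac{d\log(2nH|\mathcal A|)}{\lambda n}.$$

**Remark 2.** Theorem 4 cannot be made free of the vocabulary size. An example in Appendix B shows that a term of order $\log|\mathcal A|/n$ is necessary.

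## 7 Concluding Discussion

We have determined, up to logarithms of the sample size, the worst-case number of prompts that KL-regularized fine-tuning needs. The answer depends on the dimension of the next-token class and on the KL budget. It does not depend on the response length or on the complexity of the reward.

The results have limits. They count prompts, not rollouts or computation, and we do not claim that the learner of Theorem 2 is efficient. They take the reward as given and do not address errors in a learned reward model. They are informative when the trainable class has dimension below $n$, as can happen in parameter-efficient fine-tuning. The exact power of $\log n$ remains open.

# Appendix

We use two standard facts repeatedly.

- **Covering (Haussler, 1995).** Let a family of sets have VC dimension at most $d$. For every probability measure and every $\eta\in(0,1]$, it has a subfamily of size at most $e(d+1)(2e/\eta)^d$ that approximates each set within measure $\eta$ in symmetric difference.
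- **Donsker–Varadhan.** For all laws $P,Q$ and every bounded function $F$, we have $\mathbb E_PF-\log\mathbb E_Qe^F\le\mathrm{KL}(P\|Q)$.

## A The Critical Lemma

Throughout this section Assumption 1 holds. We fix prompts $x_1,\dots,x_n$, with repetitions allowed, and a reward with values in $[0,1]$.

A *tuple* $Q=(Q_1,\dots,Q_n)$ consists of $n$ laws on $\mathcal Y$. We also view it as a measure of mass $n$ on $[n]\times\mathcal Y$. Write
$$\mathrm{KL}(P\|Q)=\sum_i\mathrm{KL}(P_i\|Q_i),\qquad V(Q)=\big(\mathbb E_{Q_i}r(x_i,\cdot)\big)_{i\le n},\qquad P^\pi=(\pi_{x_i})_{i\le n}.$$

**Lemma 1.** *Let $Q^{\rm root}$ be any tuple, let $\epsilon$ be uniform on $\{\pm1\}^n$, and let $\mu\in(0,1]$. Define*
$$M_\mu=\sup_{\pi\in\Pi}\Big(\big|\langle\epsilon,V(P^\pi)-V(Q^{\rm root})\rangle\big|-\mu\,\mathrm{KL}(P^\pi\|Q^{\rm root})\Big)_+ .$$
*Then $\mathbb E\exp(c\mu M_\mu)\le\exp(Cd\Lambda^2)$. In particular, $\mathbb EM_\mu\lesssim d\Lambda^2/\mu$.*

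The proof needs two lemmas. The first constructs the tests.

**Lemma 2.** *For every tuple $Q$ there are functions $T_\pi:[n]\times\mathcal Y\to[-1,1]$, indexed by $\pi\in\Pi$, with the following properties.*

*(a) $\mathbb E_{Q_i}e^{T_\pi(i,\cdot)}\le1$ for each $i$.*

*(b) If $P^\pi\ll Q$, then $\|V(P^\pi)-V(Q)\|_2^2\lesssim\int T_\pi\,dP^\pi$.*

*(c) For $\eta\in(0,1]$, the family $\{T_\pi\}$ contains an $\eta$-net of itself in $L_1(Q)$ whose log-cardinality is at most $Cd\log(en/\eta)$.*

*Proof.* **Construction.** Fix $i$ and a state $s$ reachable under $Q_i$. Put $q=Q_i(\cdot\mid s)$ and $p=\pi(\cdot\mid s)$. Let $U(s)=\mathbb E_{Q_i}[r\mid s]$, and let $A(a)=U(sa)-U(s)$ be the advantage of token $a$. Then $\mathbb E_qA=0$.

For $a,b$ in the support of $q$, define, with $0/0=0$,
$$t(a,b)=\frac{p(a)q(b)-q(a)p(b)}{p(a)q(b)+q(a)p(b)},\qquad \omega(a,b)=|A(a)-A(b)|\le1,$$
$$v=\operatorname{sgn}(t)\,(|t|\wedge\omega),\qquad u(a)=\sum_bq(b)v(a,b).$$
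Since $v$ is antisymmetric, $\mathbb E_qu=0$. Also $|u|\le1$.

Along a response, a subscript $h$ denotes the value of a quantity at step $h$. Set
$$L_h=\prod_{j\le h}\Big(1+\frac{u_j}4\Big),\qquad T_\pi(i,y)=\log\Big(\frac12+\frac{L_H}{1+L_H}\Big),$$
and put $T_\pi=0$ off the support of $Q_i$.

**Part (a).** Under $Q_i$, the process $L_h$ is a martingale of mean one. The map $L\mapsto\frac12+\frac L{1+L}$ is concave and equals one at $L=1$. Jensen's inequality gives (a).

**Part (b), one step.** Write $P=\pi_{x_i}$, and consider a state reachable under $P$. There $p\ll q$, so
$$m(a,b)=\tfrac12\big(p(a)q(b)+q(a)p(b)\big)$$
is a symmetric probability law on pairs, and $p(a)q(b)=m(a,b)(1+t(a,b))$. Put $\gamma=\mathbb E_m[tv]$ and $X=\mathbb E_m[|t|\omega]$. By symmetry and Jensen's inequality,
$$\mathbb E_pu=\gamma,\qquad\mathbb E_pu^2\le\mathbb E_mv^2\le\gamma. \tag{1}$$

For any function $f$ of a token, $\mathbb E_pf-\mathbb E_qf=\mathbb E_m[t(a,b)(f(a)-f(b))]$. Taking $f=A$ gives $|\mathbb E_pA|\le X$. Taking $f=A^2$ gives $|\mathbb E_pA^2-\mathbb E_qA^2|\le2X$. Hence
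$$\mathbb E_m\omega^2=\mathbb E_pA^2+\mathbb E_qA^2\le2\mathbb E_pA^2+2X.$$

For $\kappa\in(0,1]$ we have $\kappa|t|\omega\le tv+\kappa^2\omega^2/4$. Indeed, $tv=|t|\omega$ when $|t|\ge\omega$, and $tv=t^2$ otherwise. Averaging gives $\kappa X\le\gamma+\frac{\kappa^2}2(\mathbb E_pA^2+X)$, and therefore
$$\kappa|\mathbb E_pA|\le2\gamma+\kappa^2\mathbb E_pA^2. \tag{2}$$

**Part (b), the whole response.** Let $W_h=1/L_h$. For $|z|\le1/4$,
$$(1+z)^{-1}\le1-z+\tfrac43z^2,\qquad(1+z)^{-2}\le1-2z+5z^2 .$$
By (1), $W_h^2$ is a supermartingale under $P$, and
$$\mathbb E_P[W_h\mid a_1,\dots,a_{h-1}]\le W_{h-1}(1-\gamma_h/6).$$

Put $\delta=1-\mathbb E_PW_H\in[0,1]$. Let $\tau$ be the first $h$ with $W_h<1/2$, or $H$ if there is none. Summing the last inequality gives
$$\mathbb E_P\sum_{h\le\tau}\gamma_h\le12\delta .$$
Optional stopping gives $\mathbb E_PW_\tau^2\le1$ and $\mathbb E_PW_\tau\ge1-\delta$. Hence
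$$P(\tau<H)\le4\,\mathbb E_P(1-W_\tau)^2\le8\delta .$$

Let $Y=\mathbb E_P\sum_{h\le\tau}|\mathbb E_{p_h}A_h|$, and let $U_h$ be the value of $U$ after $h$ tokens. Thus $A_h=U_h-U_{h-1}$ and $U_H=r$. Summing the identity
$$A_h^2=(U_h-\tfrac12)^2-(U_{h-1}-\tfrac12)^2-(2U_{h-1}-1)A_h$$
shows that $\mathbb E_P\sum_{h\le\tau}A_h^2\le\frac14+Y$. Now (2) yields
$$\kappa Y\le24\delta+\kappa^2(\tfrac14+Y).$$
Take $\kappa=\sqrt\delta/2$, or let $\kappa\to0$ if $\delta=0$. This gives $Y\le97\sqrt\delta$, and so
$$|\mathbb E_Pr-\mathbb E_{Q_i}r|\le|\mathbb E_PU_\tau-U_0|+P(\tau<H)\le Y+8\delta\le105\sqrt\delta .$$

Finally, $T_\pi=\log\frac{3+W_H}{2(1+W_H)}$ is convex in $W_H$, with tangent $(1-W_H)/4$ at $W_H=1$. Thus $\mathbb E_PT_\pi\ge\delta/4$. Summing over $i$ proves (b).

**Part (c).** Define a measure on tuples $(i,s,a,b)$ by
$$\nu(i,s,a,b)=Q_i(s)\,q(a)q(b)\,\omega(a,b)^2,$$
where $Q_i(s)$ is the probability of reaching $s$. This measure does not depend on $\pi$. For each $i$, its mass is
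$$2\,\mathbb E_{Q_i}\sum_hA_h^2=2\operatorname{Var}_{Q_i}(r)\le\tfrac12. \tag{3}$$
This is the step that removes the response length.

Let primes refer to a second policy $\pi'$, and put $\sigma_i^2=\mathbb E_{Q_i}\sum_h(u_h-u'_h)^2$. Both $|u(a)|$ and $|u'(a)|$ are at most $\bar\omega(a)=\sum_bq(b)\omega(a,b)$. By (3), $\mathbb E_{Q_i}\sum_h\bar\omega_h^2\le\frac12$.

On $[-\frac14,\frac14]$, the derivative of $\log(1+z)-z$ is at most $\frac43|z|$ in absolute value. Therefore
$$|\log L_H-\log L'_H|\le\frac14\Big|\sum_h(u_h-u_h')\Big|+\frac1{12}\sum_h\bar\omega_h|u_h-u'_h| .$$
The first sum is a $Q_i$-martingale with second moment $\sigma_i^2$. By Cauchy–Schwarz, the right side has expectation at most $\sigma_i$. Since $T_\pi$ is 1-Lipschitz in $\log L_H$,
$$\|T_\pi-T_{\pi'}\|_{L_1(Q)}^2\le n\sum_i\sigma_i^2 .$$

Where $\omega>0$, put $\beta=(t_+/\omega)\wedge1$. Then $v(a,b)=\omega(a,b)\,(\beta(a,b)-\beta(b,a))$. Jensen's inequality and the symmetry of $\nu$ give
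$$\sum_i\sigma_i^2\le4\int|\beta-\beta'|\,d\nu .$$
For $z\in(0,1)$,
$$\beta(a,b)>z\iff\pi(a\mid s)>\frac{(1+z\omega)\,q(a)}{(1-z\omega)\,q(b)}\;\pi(b\mid s),$$
and the multiplier on the right does not depend on $\pi$.

Integrating over $z$, we obtain $\int|\beta-\beta'|\,d\nu=\tilde\nu(O_\pi\triangle O_{\pi'})$ for a fixed measure $\tilde\nu$ of mass at most $n/2$. If $\tilde\nu=0$, all the tests agree. Otherwise, apply the covering fact to the normalization of $\tilde\nu$ at scale $\eta^2/(2n^2)$. This proves (c). ∎

The second lemma turns the tests into a code for approximations of policies.

**Lemma 3.** *There is a countable tree, whose nodes are tuples and whose root is $Q^{\rm root}$, with lengths $\ell\ge0$ satisfying $\ell(Q^{\rm root})=0$ and $\sum_Qe^{-\ell(Q)}\le2$. It has the following property. Let $\pi\in\Pi$ satisfy $\mathrm{KL}(P^\pi\|Q^{\rm root})\le n^2$. For every $\alpha>0$, the minimum*
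$$\Phi(\alpha)=\min_Q\Big\{\mathrm{KL}(P^\pi\|Q)+\frac{\ell(Q)}\alpha\Big\}$$
*is attained. If $\alpha\le n$, every minimizer satisfies*
$$\|V(P^\pi)-V(Q)\|_2^2\le D/\alpha,\qquad D=C_1d\Lambda,$$
*where $C_1\ge1$ is an absolute constant.*

*Proof.* The *tilt* of $Q$ by a function $F$ is the tuple with components proportional to $Q_ie^{F(i,\cdot)}$. Tilting preserves supports. It decreases $\mathrm{KL}(P\|Q)$ by exactly
$$\sum_i\big(\mathbb E_{P_i}F-\log\mathbb E_{Q_i}e^F\big). \tag{4}$$

Let $l_*=\lceil3\log_2n\rceil$. For $0\le l\le l_*$, put $b_l=2^l\Lambda$ and $\eta_l=e^{-b_l}/(2n^3)$. At a node $Q$, take the tests of Lemma 2 and an $\eta_l$-net $\mathcal N_l$ of them. Then $\log|\mathcal N_l|\lesssim db_l$. The node has two kinds of children:

- its tilt by $T$, for each $T\in\mathcal N_0$, at cost $C_0db_0$;
- its tilt by $b_l\mathbf 1\{|T-T'|>n^{-2}\}$, for each $l<l_*$, $T\in\mathcal N_l$ and $T'\in\mathcal N_{l+1}$, at cost $C_0db_l$.

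The length of a node is the total cost of the path to it. For a large absolute constant $C_0$, the sum of $e^{-\rm cost}$ over the children of any node is at most $1/2$. Hence $\sum_Qe^{-\ell(Q)}\le2$. Only finitely many nodes have length below any given number, so the minimum is attained.

Let $Q$ be a minimizer, and write $P=P^\pi$. Comparison with the root gives $\mathrm{KL}(P\|Q)\le n^2$. Comparison with a child shows that its decrease (4) is at most its cost divided by $\alpha$.

Let $T^l\in\mathcal N_l$ be within $\eta_l$ of $T_\pi$, and put $T^{l_*+1}=T_\pi$. The first kind of child and Lemma 2(a) give
$$\int T^0\,dP\le C_0d\Lambda/\alpha .$$

For $l\le l_*$, let $E_l=\{|T^l-T^{l+1}|>n^{-2}\}$. Markov's inequality gives $Q(E_l)\le2n^2\eta_l=e^{-b_l}/n$. For $F=b_l\mathbf 1_{E_l}$, expression (4) is therefore at least $b_lP(E_l)-1/n$.

If $l<l_*$, this tilt is a child of $Q$, so $P(E_l)\le C_0d/\alpha+1/n$. If $l=l_*$, Donsker–Varadhan bounds (4) by $n^2$. Since $b_{l_*}\ge n^3$, we get $P(E_{l_*})\le2/n$.

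For $\alpha\le n$ it follows that
$$\int T_\pi\,dP\le\int T^0\,dP+\sum_{l=0}^{l_*}\Big(\frac1n+2P(E_l)\Big)\lesssim\frac{d\Lambda}\alpha .$$
Lemma 2(b) completes the proof. ∎

*Proof of Lemma 1.* Fix $\rho\in(0,1)$ and put $\iota=\log(4/\rho)$. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$, all pairs of nodes satisfy
$$|\langle\epsilon,V(Q)-V(Q')\rangle|\le\|V(Q)-V(Q')\|_2\sqrt{2(\ell(Q)+\ell(Q')+\iota)}. \tag{5}$$

Fix $\pi$. Write $k=\mathrm{KL}(P^\pi\|Q^{\rm root})$ and $g=V(P^\pi)-V(Q^{\rm root})$. Pinsker's inequality gives $\|g\|_2^2\le k$. We claim that (5) implies
$$|\langle\epsilon,g\rangle|\lesssim\sqrt{(k+1)(d\Lambda^2+\iota)}. \tag{6}$$
If $k>n^2$, this follows from $|\langle\epsilon,g\rangle|\le n$. If $k<D/n$, it follows from $|\langle\epsilon,g\rangle|\le\sqrt{nk}\le\sqrt D$.

In the remaining case, let $\alpha_j=2^jD/k$ for $0\le j\le N$, where $N$ is the largest index with $\alpha_N\le n$. Then $N\lesssim\Lambda$. Let $Q^j$ be a minimizer for $\alpha_j$, and put $\ell_j=\ell(Q^j)$.

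Using $Q^j$ as a candidate at $2\alpha_j$ gives $\Phi(2\alpha_j)\le\Phi(\alpha_j)-\ell_j/(2\alpha_j)$. Since $0\le\Phi\le k$, we obtain
$$\sum_{j=0}^N\frac{\ell_j}{\alpha_j}\le2k,\qquad\ell_0\le\alpha_0k=D .$$
Lemma 3 and the triangle inequality give
$$\|V(Q^0)-V(Q^{\rm root})\|_2\le2\sqrt k,\qquad\|V(Q^j)-V(Q^{j-1})\|_2\le3\sqrt{D/\alpha_j},$$
and $\|V(P^\pi)-V(Q^N)\|_2\le\sqrt{2D/n}$.

Apply (5) to each link between nodes and Cauchy–Schwarz to the last difference:
$$\begin{aligned}|\langle\epsilon,g\rangle|&\lesssim\sqrt{k(D+\iota)}+\sum_{j=1}^N\sqrt{\frac{D(\ell_j+\ell_{j-1}+\iota)}{\alpha_j}}+\sqrt D\\&\lesssim\sqrt{k(D+\iota)}+\sqrt{DNk}+\sqrt{k\iota}+\sqrt D .\end{aligned}$$
This proves (6).

By the AM–GM inequality, (6) gives $\mu M_\mu\lesssim d\Lambda^2+\log(1/\rho)$ with probability at least $1-\rho$. Integrating this tail gives the exponential moment. Jensen's inequality gives the bound on the mean. ∎

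## B Proofs for Section 4

*Proof of Theorem 1.* Policies with $K(\pi)=\infty$ may be discarded. For $\mu\in(0,1]$, let
$$X_\mu=n\sup_\pi\big\{|G(\pi)-G_S(\pi)|-\mu(K(\pi)+K_S(\pi))\big\}.$$
Let $S'$ be an independent copy of $S$. Then $X_\mu\le\mathbb E_{S'}X'_\mu$, where
$$X'_\mu=n\sup_\pi\big\{|G_{S'}(\pi)-G_S(\pi)|-\mu(K_{S'}(\pi)+K_S(\pi))\big\}.$$

Swap the $i$-th prompts of the two samples according to independent signs $\epsilon_i$. This changes neither their joint law nor the penalty. After the swap, $X'_\mu\le M_\mu(S)+M_\mu(S')$, where these are the variables of Lemma 1 rooted at the reference policy.

The Jensen and Cauchy–Schwarz inequalities now give $\mathbb E\exp(c\mu X_\mu)\le\exp(Cd\Lambda^2)$. Apply Markov's inequality and a union bound over $\mu=2^{-j}$, $0\le j\le\lceil\log_2n\rceil$. With probability at least $1-\rho$, for all these $\mu$ and all $\pi$,
$$|G(\pi)-G_S(\pi)|\le\mu\bar K+C\Delta/\mu,\qquad\bar K=K(\pi)+K_S(\pi).$$

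If $\bar K\le\Delta$, take $\mu=1$. If $\bar K>n^2\Delta$, then $\sqrt{\bar K\Delta}\ge1$ and the claim is trivial. Otherwise, take $\mu$ within a factor two of $\sqrt{\Delta/\bar K}$. ∎

**Both divergences are needed.** Let $H=1$, and let prompts be uniform on $[N]$. The tokens are $0$ and one token $a_B$ for each $B\subseteq[N]$ with $|B|\le n$. The reference gives mass $1/2$ to token $0$ and spreads the rest uniformly. Policy $\pi_B$ multiplies the weight of $a_B$ by a very large factor on prompts in $B$. Elsewhere it equals the reference.

Each comparison in Definition 1 has the same outcome as under the reference for all but two policies. Shattering three points needs four policies on each side of a comparison, so $d\le2$. Two choices of parameters give the claims.

- Take $r=\mathbf 1\{a\ne0\}$, let $B$ be the set of training prompts, and let $N\to\infty$. Then $G_S(\pi_B)$ is arbitrarily close to $1/2$. Both $G(\pi_B)$ and $K(\pi_B)\le(n/N)\log(2|\mathcal A|)$ tend to zero. Hence $K_S$ cannot be deleted.
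- Take $r=\mathbf 1\{a=0\}$ and $N=2n$, and let $B$ consist of $n$ prompts outside $S$. Then $G_S(\pi_B)=K_S(\pi_B)=0$, while $G(\pi_B)$ is arbitrarily close to $-1/4$. Hence $K$ cannot be deleted. Here $\log|\mathcal A|\lesssim n$, which also proves Remark 2.

**Norm bounds cannot replace $d$.** Let $H=d\le n$ be odd, let $\mathcal A=\{\pm1\}$, and let the reference be uniform. Prompts $(j,\xi)$ are uniform on $[d]\times\{\pm1\}$. The features are $\phi(s,a)=ae_j$. The reward is one if the majority token equals $\xi$, and zero otherwise.

For $\theta=\sigma/\sqrt d$ with $\sigma\in\{\pm1\}^d$, we have $\|\theta\|=\|\phi\|=1$, $K_\pi\le1/2$ and $G=0$. The majority equals $\sigma_j$ with probability at least $1/2+c$. Choosing $\sigma_j$ as the sign of the sum of the training labels with index $j$ gives $\mathbb E\sup_\sigma G_S\ge c\sqrt{d/n}$.

## C Proofs for Section 5

We first record three properties of the projection step. Fix a prompt $x$ and write $P_0=\pi_{{\rm ref},x}$. For a law $P$ on $\mathcal Y$, define
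$$\Psi_x(P)=\max_{\varphi\in[0,1]^{\mathcal Y}}\big\{\mathbb E_P\varphi-\lambda\log\mathbb E_{P_0}e^{\varphi/\lambda}\big\}.$$
Let $\varphi_P$ be a maximizer, and let $P^\sharp\propto P_0e^{\varphi_P/\lambda}$.

**Lemma 4.** *For all laws $P,P'$ and every $r\in[0,1]^{\mathcal Y}$:*

*(a) $0\le\Psi_x(P)\le1\wedge\lambda\mathrm{KL}(P\|P_0)$.*

*(b) $\mathbb E_{P^\sharp}r-\lambda\mathrm{KL}(P^\sharp\|P_0)\ge\mathbb E_Pr-\Psi_x(P)$.*

*(c) $0\le\Psi_x(P')-\Psi_x(P)-\langle P'-P,\varphi_P\rangle\le\lambda\mathrm{KL}(P'\|P)$.*

*Proof.* Part (a) follows from the definition and Donsker–Varadhan.

The gradient of the maximized function at $\varphi_P$ is $P-P^\sharp$. Optimality therefore gives
$$P(y)>P^\sharp(y)\Rightarrow\varphi_P(y)=1,\qquad P(y)<P^\sharp(y)\Rightarrow\varphi_P(y)=0. \tag{7}$$
The left side of (b) minus the right side equals $\langle P-P^\sharp,\varphi_P-r\rangle$, which is nonnegative by (7).

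The lower bound in (c) holds because $\varphi_P$ is a candidate for $P'$. For the upper bound, put $F=(\varphi_{P'}-\varphi_P)/\lambda$. The middle expression equals $\lambda(\mathbb E_{P'}F-\log\mathbb E_{P^\sharp}e^F)$. By (7), $\langle P-P^\sharp,e^F-1\rangle\le0$, so $\mathbb E_{P^\sharp}e^F\ge\mathbb E_Pe^F$. Donsker–Varadhan finishes the proof. ∎

*Proof of Theorem 2.* Adding $\pi_{\rm ref}$ to $\Pi$ raises the odds dimension by at most one. For a function $f$ of the prompt, write $f_S,f_{S'},f_Z$ for its averages. Then $f_{S'}-f_Z=f_Z-f_S$.

**Step 1: curvature.** Let $F$ be the objective $\hat F$ with $R_Z$ in place of $R_S$. Choose a maximizer $w^\circ$ of $F$ that depends only on $Z$. Write $P^\circ=P^{w^\circ}$ and $\hat P=P^{\hat w}$. With $\mathrm{KL}_Z$ denoting the average divergence over $Z$, put
$$B=\mathrm{KL}_Z(\hat P\|P^\circ),\qquad I=\sum_\pi\hat w_\pi\mathrm{KL}_Z(\pi\|\hat P).$$
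The identity $\sum_\pi w_\pi\mathrm{KL}(\pi\|Q)=\sum_\pi w_\pi\mathrm{KL}(\pi\|P^w)+\mathrm{KL}(P^w\|Q)$ gives
$$J_Z(\hat P)=F(\hat w)+\frac\lambda2I,\qquad\sum_\pi\hat w_\pi\mathrm{KL}_Z(\pi\|P^\circ)=I+B. \tag{8}$$

For $w_t=(1-t)w^\circ+t\hat w$, the same identity gives
$$F(w^\circ)\ge F(w_t)\ge(1-t)F(w^\circ)+tF(\hat w)+\frac{\lambda t}2\mathrm{KL}_Z(\hat P\|P^{w_t}).$$
Rearrange, divide by $t$, and let $t\downarrow0$. Lower semicontinuity of the divergence yields
$$\frac\lambda2B\le F(w^\circ)-F(\hat w). \tag{9}$$
In particular, $B$ is finite.

**Step 2: generalization around $P^\circ$.** Condition on the unordered pairs $\{x_i,x_{n+i}\}$, $i\le n$. This fixes $Z$, $P^\circ$ and the function $\varphi^\circ(x,\cdot)=\varphi_{P^\circ_x}$. Independent fair signs decide which member of each pair lies in $S$.

Apply Lemma 1 with root $P^\circ$ and $\mu=\lambda/12$. We apply it to the first and second members of the pairs separately, and to each of the two rewards $r$ and $\varphi^\circ$. Then average over $\pi\sim\hat w$ and use (8).

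This gives a random variable $\xi\ge0$ with $\mathbb E\xi\lesssim d\Lambda^2/(\lambda n)$ and the following property. For $f\in\{r,\varphi^\circ\}$, the function $g^f(x)=\langle\hat P_x-P_x^\circ,f(x,\cdot)\rangle$ satisfies
$$|g^f_S-g^f_Z|\le\mathcal E,\qquad\mathcal E:=\frac\lambda{12}(I+B)+\xi. \tag{10}$$
Since $\hat F(\hat w)\ge\hat F(w^\circ)$, inequalities (9) and (10) give
$$\frac\lambda2B\le F(w^\circ)-F(\hat w)\le g^r_S-g^r_Z\le\mathcal E. \tag{11}$$

**Step 3: performance on $S'$.** Put $h(x)=\mathbb E_{\hat P_x}r-\Psi_x(\hat P_x)$, and define $h^\circ$ in the same way from $P^\circ$. By Lemma 4(c),
$$h=h^\circ+g^r-g^{\varphi^\circ}-b,\qquad0\le b(x)\le\lambda\mathrm{KL}(\hat P_x\|P^\circ_x).$$
Since $b\ge0$, we have $b_{S'}-b_Z\le b_Z\le\lambda B$. Lemma 4(a) gives $h_Z\ge J_Z(\hat P)$. Combining these facts with (8), (10) and (11),
$$\begin{aligned}h_{S'}-(h^\circ_{S'}-h^\circ_Z)&\ge F(\hat w)+\frac\lambda2I-2\mathcal E-\lambda B\\&\ge F(w^\circ)+\frac\lambda2(I+B)-6\mathcal E\\&=F(w^\circ)-6\xi .\end{aligned}$$

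The term $h^\circ_{S'}-h^\circ_Z$ has conditional mean zero. Taking $w$ to be a point mass shows that $F(w^\circ)\ge J_Z(\pi)-2/n$ for every $\pi\in\Pi$. Therefore
$$\mathbb Eh_{S'}\ge\sup_{\pi\in\Pi}J(\pi)-C\frac{d\Lambda^2}{\lambda n}.$$

The weights $\hat w$ do not depend on the order of $S'$, so $\mathbb Eh_{S'}=\mathbb Eh(x_{2n})$. By Lemma 4(b), this is at most $\mathbb EJ(\hat\pi)$. This proves the first claim.

For the second claim, use $R\ge J$ and take $\lambda=\Lambda\sqrt{d/(kn)}$. If this value exceeds one, the claim is trivial. ∎

*Proof of Theorem 3.* We treat both parts together, with $\lambda=0$ in part (i).

**The instance.** Let $d'=\lfloor d/2\rfloor$, $H=k$ and $\mathcal A=\{\pm1\}$. With a uniform reference, every policy has $K_\pi\le k\log2\le k$. Prompts $(j,h,t)$ are uniform on $[d']\times[k]\times[N]$, where $N$ is large. Put
$$\delta=\tfrac18\min\{1,\sqrt{d'k/n}\},\qquad\psi=\lambda\log\cosh(\delta/\lambda)\le\delta,$$
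with $\psi=\delta$ when $\lambda=0$.

Draw $\sigma$ uniformly from $\{\pm1\}^{d'\times k}$. Given $\sigma$, draw independent signs $\xi(j,h,t)$ with mean $2\delta\sigma_{jh}$. The reward at $x=(j,h,t)$ is
$$r(x,y)=\tfrac12\big(1+\xi(x)\,a_h\big).$$
It suffices to bound the gap on average over this random reward.

For a word $a_1\cdots a_l$, let $z(a_1\cdots a_l)=\sum_{i\le l}a_i2^{-i}$. On prompts with first coordinate $j$, token $a$ has logit $a\,(\theta_{j1}-\theta_{j2}z(\text{prefix}))$. This is a log-linear class with $2d'\le d$ parameters.

**The comparator.** Take $\theta_j=M\cdot(z(\sigma_{j1}\cdots\sigma_{jk}),1)$. After the prefix $\sigma_{j1}\cdots\sigma_{jl}$, the coefficient of $a$ has sign $\sigma_{j,l+1}$. As $M\to\infty$, the policy therefore writes the $j$-th row of $\sigma$. Hence
$$\mathbb E\sup_\Pi J\ge\tfrac12+\delta-\lambda k. \tag{12}$$
If $k=1$ and $\lambda>0$, the choice $\theta_{j1}=\delta\sigma_{j1}/\lambda$ gives
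$$\mathbb E\sup_\Pi J\ge\tfrac12+\psi. \tag{13}$$

**The learner.** Let $\bar\sigma_{jh}$ be the posterior mean of $\sigma_{jh}$. Consider a prompt $(j,h,t)$ outside the training set. By Donsker–Varadhan and convexity, the conditional expected objective of any response law is at most $\frac12+|\bar\sigma_{jh}|\psi$.

The quantity $\mathbb E|\bar\sigma_{jh}|$ is the total variation distance between the laws of the data under $\sigma_{jh}=1$ and $\sigma_{jh}=-1$. The learner sees at most $n/(d'k)$ signs from this cell in expectation. Each contributes divergence at most $18\delta^2$. Pinsker's inequality gives
$$\mathbb E|\bar\sigma_{jh}|\le3\delta\sqrt{n/(d'k)}\le3/8 .$$
The training prompts have total mass at most $n/N$. For large $N$, we conclude that
$$\mathbb EJ(\hat\pi)\le\tfrac12+\psi/2. \tag{14}$$

**The rates.** For $\lambda=0$, (12) and (14) give a gap of at least $\delta/2$. This proves (i).

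For (ii), put $\beta=\min\{1,d'/(\lambda n)\}$. There are two cases.

- If $\beta\ge2^{10}\lambda$, take $k=\lfloor\beta/(2^{10}\lambda)\rfloor$. Then $\lambda k\le\delta/4$. By (12) and (14), the gap is at least $\delta/4\ge\lambda k\ge2^{-11}\beta$.
- If $\beta<2^{10}\lambda$, take $k=1$. By (13) and (14), the gap is at least $\psi/2\ge c\min\{\delta,\delta^2/\lambda\}$. Since $64\delta^2\ge\lambda\beta$, this is at least $c\beta$. ∎

## D Proofs for Section 6

We use Theorem 6 of Maurer and Pontil (2009). Let $n\ge16$. Suppose a class of $[0,1]$-valued functions has sup-norm covering number at most $\mathcal N$, at scale $1/n$, on every $2n$ points. Put $\iota=\log(10\mathcal N/\rho)$. With probability at least $1-\rho$, every $f$ in the class satisfies
$$\mathbb Ef-f_S\le\sqrt{18\,\widehat{\operatorname{Var}}_S(f)\,\iota/n}+15\,\iota/(n-1),$$
where $\widehat{\operatorname{Var}}_S$ is the unbiased sample variance. For $[-1,1]$-valued functions $g$, take $f=(1-g)/2$. The AM–GM inequality then gives, for every $\mu\in(0,1]$,
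$$g_S-\mathbb Eg\le\mu\,(g^2)_S+C\iota/(\mu n). \tag{15}$$

On the support of the reference, write $L_\pi(x,y)=\pi_x(y)/\pi_{{\rm ref},x}(y)$.

**Lemma 5.** *Under Assumption 1, fix $2n$ prompts and a number $M\ge1$. There is a subset of $\Pi$ of log-cardinality at most $Cd\log(2MnH|\mathcal A|)$ with the following property. For every $\pi\in\Pi$, some $\pi'$ in the subset satisfies, at each of these prompts,*
$$\mathbb E_{\pi_{{\rm ref},x}}\big|L_\pi\wedge M-L_{\pi'}\wedge M\big|\le\frac1{2n}.$$

*Proof.* Put $\eta=1/(6Mn)$, $\zeta=\eta/(2H)$ and $p_0=\eta^2|\mathcal A|^{-H}$. Let $\mathcal T$ be the geometric grid of ratio $e^\zeta$ that starts at $\zeta/|\mathcal A|$ and ends at its first value above $1/p_0$. Its size is polynomial in $H$, $|\mathcal A|$ and $1/\eta$.

Say that $\pi$ and $\pi'$ *agree along* $y$ if they agree on the comparison $\pi(b\mid s_h)>z\,\pi(a_h\mid s_h)$ for all $h\le H$, $b\in\mathcal A$ and $z\in\mathcal T$. Here $s_h$ is the state preceding $a_h$.

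Draw one of the prompts uniformly, draw $y$ from the reference, and draw $h,b,z$ uniformly. Apply the covering fact to this law at scale $\eta/(2nH|\mathcal A||\mathcal T|)$. The resulting subset has the stated size. For each $\pi$, it contains a $\pi'$ that, at each prompt, agrees with $\pi$ along $y$ with probability at least $1-\eta$.

Suppose they agree along $y$, and $\pi_x(y)>p_0$. Fix $h$, and let $z_b$ be the least grid value at or above $\pi(b\mid s_h)/\pi(a_h\mid s_h)$. Agreement gives $\pi'(b\mid s_h)\le z_b\,\pi'(a_h\mid s_h)$. Summing over $b$,
$$1\le\pi'(a_h\mid s_h)\Big(\frac{e^\zeta}{\pi(a_h\mid s_h)}+\zeta\Big)\le e^{2\zeta}\,\frac{\pi'(a_h\mid s_h)}{\pi(a_h\mid s_h)} .$$
Multiplying over $h$ gives $L_{\pi'}\ge e^{-\eta}L_\pi$.

Outside a set of reference probability $\eta$, we have $\pi_{{\rm ref},x}(y)\ge\eta|\mathcal A|^{-H}$. For such $y$, the alternative $\pi_x(y)\le p_0$ implies $L_\pi\le\eta$.

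The same reasoning applies with the two policies exchanged. Hence $|L_\pi\wedge M-L_{\pi'}\wedge M|\le M\eta$ outside a set of probability $2\eta$. The expectation is at most $3M\eta=1/(2n)$. ∎

*Proof of Theorem 4.* The claim is trivial if $\lambda n<16$, so assume $\lambda n\ge16$. Put $m=\lfloor\log_2(1/\lambda)\rfloor\le\log_2n$ and $M_j=\exp(2^{j+1})$.

We split the gain at a prompt according to the size of the likelihood ratio. With expectations over $y\sim\pi_{{\rm ref},x}$, define
$$g_0=\mathbb E\big[(L_\pi\wedge M_0-1)\,r\big],\qquad g_j=\mathbb E\big[(L_\pi\wedge M_j-L_\pi\wedge M_{j-1})\,r\big]\quad(1\le j\le m).$$
Then $g_0\in[-1,1]$, and $g_j\in[0,1]$ for $j\ge1$. The gain at $x$ equals $\sum_{j=0}^mg_j+g_\infty$ for a remainder $g_\infty\ge0$.

Let $f(t)=t\log t-t+1$. When $K_\pi(x)$ is finite, it equals $\mathbb Ef(L_\pi)$. We have $f(t)\ge(t-1)^2/15$ on $[0,M_0]$, and $f'\ge2^j$ on $[M_{j-1},\infty)$. Since $2^{m+1}\ge1/\lambda$, it follows that
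$$\lambda K_\pi\ \ge\ \sum_{j=0}^m\mu_jg_j^2+g_\infty,\qquad\mu_j=\lambda2^j/15. \tag{16}$$

Lemma 5 with $M=M_j$ shows that the class of functions $g_j$ satisfies $\log\mathcal N\lesssim d\,(2^j+\log(2nH|\mathcal A|))$. Apply (15) to this class with $\mu=\mu_j$ and failure probability $\rho2^{-j-1}$. Sum over $j$, and use (16) and $\mathbb E_xg_\infty\ge0$. With probability at least $1-\rho$, for all $\pi$,
$$\begin{aligned}G_S(\pi)-G(\pi)-\lambda K_S(\pi)&\le\frac C{\lambda n}\sum_{j=0}^m2^{-j}\Big(d2^j+d\log(2nH|\mathcal A|)+\log\frac{2^{j+1}}\rho\Big)\\&\le C\,\frac{d\log(2nH|\mathcal A|)+\log(1/\rho)}{\lambda n}.\end{aligned}$$
Since $G_S(\pi)-\lambda K_S(\pi)=J_S(\pi)-J_S(\pi_{\rm ref})$, the theorem follows. ∎

*Proof of Corollary 1.* Integrate the tail bound of Theorem 4 and use $\mathbb EJ_S(\pi_{\rm ref})=R(\pi_{\rm ref})$. This gives
$$\mathbb ER(\hat\pi)\ge\mathbb EJ_S(\hat\pi)-C\,\frac{d\log(2nH|\mathcal A|)}{\lambda n}.$$
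For each fixed $\pi\in\Pi$, we have $\mathbb EJ_S(\hat\pi)\ge J(\pi)-\mathbb E\varepsilon_{\rm opt}$. Taking the supremum over $\pi$ completes the proof. ∎
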